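\documentclass[11pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\tU}{\widetilde{\mathcal{U}}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\T}{{\mathsf{T}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\PSD}{\operatorname{PSD}}
\newcommand{\done}{\nobreak\hfill$\square$}

\title{\LARGE\bf Drift Reversal in Mean Field Control:\\
A Short Proof of the Bu\v{s}i\'c--Meyn Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In mean field control, one broadcast signal $\zeta$ steers a large
population of Markovian agents. Bu\v{s}i\'c and Meyn studied the design
in which each agent trades utility against relative entropy. For a
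finite, irreducible and reversible nominal model, they proved that the
real part of the linearized frequency response is the power spectral
density of the output of one uncontrolled agent.

This paper gives a simpler proof under the same assumptions. It has two
steps:
\begin{itemize}
\item[(i)] For each $\zeta$ there is a distribution at which the
controlled drift is exactly the negative of the nominal drift. Both
drifts are read off from the definition of the controlled generator.
\item[(ii)] Subtracting the two drifts, dividing by $\zeta$ and letting
$\zeta\to0$ shows that the impulse response is twice the autocovariance.
\end{itemize}
No derivative of an eigenvalue or eigenvector is computed, and Poisson's
equation is not used.
\end{abstract}

\section{Introduction}

A large collection of electric loads can help to balance a power grid if
each load randomizes its behavior in response to a common signal
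\cite{MBBCE}. The aggregate is then described by a mean field model, and
feedback is designed from its linearization. Bu\v{s}i\'c and Meyn
\cite{BM14} identified a class of models for which this linearization is
positive real. Their theorem is the subject of this paper.

We begin with their setting. An uncontrolled agent is a continuous-time
Markov process on $\X=\{x^1,\dots,x^d\}$, with irreducible generator
$\D$ and invariant distribution $\pi$. Measures are row vectors,
functions are column vectors, and $\mu(f)=\sum_x\mu(x)f(x)$. A utility
function $\U\colon\X\to\RR$ determines a family of generators
$\{\D_\zeta:\zeta\in\RR\}$ with $\D_0=\D$, defined in
Sec.~\ref{s:gen}. The mean field model with input $\zeta_t$ and output
$y_t$ is
\begin{equation}
\frac{d}{dt}\mu_t=\mu_t\D_{\zeta_t},\qquad y_t=\mu_t(\U).
\label{e:mf}
\end{equation}
We call $\mu\D_\zeta$ the \emph{drift} at $\mu$ under the input $\zeta$.

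The linearization at $\mu=\pi$, $\zeta=0$ is the state space model with
matrices
\begin{equation}
A=\D^\T,\qquad B=(\pi\D_0')^\T,\qquad C=\tU^{\,\T},
\label{e:ABC}
\end{equation}
where $\tU=\U-\pi(\U)$, and $\D_0'$ is the derivative of $\D_\zeta$ at
$\zeta=0$. Its transfer function is the rational function
\begin{equation}
G(s)=C[sI-A]^{-1}B.
\label{e:G}
\end{equation}

Let $\{X_t\}$ be the stationary process with generator $\D$, and let
$Y_t=\U(X_t)$. The autocovariance and power spectral density of $Y$ are
\begin{equation}
\begin{aligned}
R(t)&=\E[\tU(X_0)\tU(X_t)]=R(-t),\\
\PSD_Y(\omega)&=\int_{-\infty}^\infty e^{-j\omega t}R(t)\,dt.
\end{aligned}
\label{e:R}
\end{equation}
The main result of \cite{BM14} is that $\Real G(j\omega)=\PSD_Y(\omega)$
whenever $\D$ is reversible.

The difficulty lies in $B$, because $\D_\zeta$ is defined through an
eigenvector that is not explicit. In \cite{BM14} it is handled by a
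perturbation calculation. The derivatives of the eigenvalue and
eigenvector are identified, the latter as a solution of Poisson's
equation (Lemma~3.4 there, whose proof is omitted). Every entry of
$\D_\zeta$ is expanded to first order. The expansion is then summed
against $\pi$ and simplified using the time-reversed generator. The
discrete-time counterpart in \cite{BM16}, for a different design, also
differentiates the transition law and relies on a Poisson equation. One
could instead apply the fluctuation--dissipation theorem
\cite[Thm.~2.10]{DD}, but this requires the first-order change in the
invariant distribution, which again involves the derivative of the
eigenvector.

The proof given here avoids that calculation. \emph{The two generators
$\D_\zeta$ and $\D$ are compared at a distribution $\nu_\zeta$ that
moves with $\zeta$, where both drifts are known exactly.} Since
$\nu_\zeta\to\pi$, this comparison determines $B$ without any formula
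for $\D_0'$.

The distribution $\nu_\zeta$ is well known in other fields. It is the
final-time law of a biased ensemble of trajectories \cite{JS}, and the
equilibrium of a mutation--selection model, in which the principal
eigenvalue is the mean fitness \cite{HRWB}. That it is a left
eigenvector in the reversible case is noted in \cite[Sec.~5.2]{BG} and
\cite[Sec.~2.3]{JS}. These facts are rederived below; the contribution
is their use to find $B$. The last step, from $B$ to the spectral
density, is that of \cite{BM14}, written in terms of the impulse
response as in \cite[Lemma~3.3]{BM16}.

Sec.~\ref{s:gen} recalls the definition of $\D_\zeta$. The theorem and
its entire proof are in Sec.~\ref{s:main}, and Sec.~\ref{s:conc}
concludes.

\section{The controlled generator}
\label{s:gen}

For a function $f$ on $\X$, let $I_f$ be the diagonal matrix with
entries $f(x)$. The matrix $\D+\zeta I_\U$ is irreducible and has
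nonnegative off-diagonal entries. By the Perron--Frobenius theorem, its
eigenvalue $\Lambda_\zeta$ of largest real part is real and
algebraically simple, with a strictly positive eigenvector $v_\zeta$
\cite[Ch.~8]{HJ}. In terms of the diagonal matrix
\[
W_\zeta=\zeta I_\U-\Lambda_\zeta I,
\]
the eigenvector equation and the controlled generator of \cite{BM14} are
\begin{align}
\D v_\zeta&=-W_\zeta v_\zeta,
\label{e:eig}\\
\D_\zeta&=I_{v_\zeta}^{-1}[\D+W_\zeta]I_{v_\zeta}.
\label{e:Dz}
\end{align}
This is a generalized Doob transform \cite{JS,CT}. It is obtained in
\cite{BM14} from a continuous-time version of Todorov's optimal control
problem \cite{Tod}, but its optimality is not needed here.

The scale of $v_\zeta$ does not affect \eqref{e:Dz}. We fix it by
$\pi(v_\zeta)=1$, so that
\begin{equation}
\nu_\zeta(x)=\pi(x)v_\zeta(x),\qquad x\in\X,
\label{e:nu}
\end{equation}
is a probability distribution.

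Two textbook facts ensure that \eqref{e:ABC} and \eqref{e:R} are well
defined. First, a simple eigenvalue of a differentiable family of
matrices is differentiable, and its eigenvector can be chosen to be
differentiable \cite[Ch.~9]{Lax}. Hence $\D_0'$ exists, as is assumed
in \cite{BM14}. Second, the transition probabilities of a finite
irreducible Markov process converge to $\pi$ exponentially fast
\cite[Ch.~20]{LPW}. Hence $R$ is integrable.

\section{The linear model and its frequency response}
\label{s:main}

Reversibility of $\D$ means that for all $x,x'\in\X$,
\begin{equation}
\pi(x')\D(x',x)=\pi(x)\D(x,x').
\label{e:db}
\end{equation}
The following is Thm.~3.1 of \cite{BM14}.

\begin{theorem}
\label{t:main}
Let $\D$ be an irreducible, reversible generator on a finite set, and
let $\U$ be any real function on that set. Then the transfer function
\eqref{e:G} obtained from the family \eqref{e:Dz} satisfies
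\begin{equation}
\Real G(j\omega)=\PSD_Y(\omega),\qquad\omega\in\RR.
\label{e:main}
\end{equation}
\end{theorem}

The value $\omega=0$ is included: although $A$ is singular, the proof
shows that $G$ has no pole at the origin. Sec.~\ref{s:drift} establishes
an exact identity for the drifts, and Sec.~\ref{s:limit} deduces the
theorem from it.

An example shows what to expect. Take $\X=\{-1,1\}$ and $\U(x)=x$, with
both nominal jump rates equal to one. Put $r=\zeta+\sqrt{1+\zeta^2}$.
The controlled rates are $r$ upward and $1/r$ downward, and
$\nu_\zeta=(1,r)/(1+r)$. At this distribution the net upward flow is
$(1-r)/(1+r)$ without control, and $(r-1)/(1+r)$ with control. The input
has changed only the sign of the drift.

\subsection{Drift reversal}
\label{s:drift}

The same thing happens in every model covered by the theorem.

\begin{proposition}
\label{t:drift}
Under the assumptions of Thm.~\ref{t:main}, for every $\zeta\in\RR$,
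\begin{equation}
\nu_\zeta\D_\zeta=\zeta b_\zeta,\qquad
\nu_\zeta\D=-\zeta b_\zeta,
\label{e:drift}
\end{equation}
where $b_\zeta(x)=\nu_\zeta(x)[\U(x)-\nu_\zeta(\U)]$.
\end{proposition}

\smallskip
\noindent\emph{Proof of Prop.~\ref{t:drift}:}
Drop the subscript from $v$, $\nu$ and $W$. Since $\nu=\pi I_v$ and
$\pi\D=0$, and diagonal matrices commute, \eqref{e:Dz} gives
\[
\nu\D_\zeta=\pi[\D+W]I_v=\nu W.
\]
By \eqref{e:db} and then \eqref{e:eig},
\[
(\nu\D)(x)=\pi(x)\,(\D v)(x)=-(\nu W)(x).
\]
The entries of $\nu\D$ sum to zero, and so those of $\nu W$ do too. That
is, $\Lambda_\zeta=\zeta\nu(\U)$, and therefore $\nu W=\zeta b_\zeta$.
\done

\subsection{Impulse response}
\label{s:limit}

\noindent\emph{Proof of Thm.~\ref{t:main}:}
Subtract the two equations in \eqref{e:drift} to obtain, for
$\zeta\neq0$,
\begin{equation}
\nu_\zeta\,\frac{\D_\zeta-\D}{\zeta}=2b_\zeta.
\label{e:quot}
\end{equation}
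Let $\zeta\to0$. Since $b_\zeta$ is bounded, \eqref{e:drift} gives
$\nu_\zeta\D\to0$. Every limit point of the probability vectors
$\nu_\zeta$ is thus invariant for $\D$, and so $\nu_\zeta\to\pi$. The
limit of \eqref{e:quot} is
\[
B_i=2\pi(x^i)\tU(x^i),\qquad 1\le i\le d.
\]

The impulse response $Ce^{tA}B=B^\T e^{t\D}C^\T$, $t\ge0$, is therefore
\[
2\sum_{x,x'}\pi(x)\tU(x)\,e^{t\D}(x,x')\,\tU(x')=2R(t).
\]
Taking Laplace transforms,
\begin{equation}
G(s)=2\int_0^\infty e^{-st}R(t)\,dt,\qquad\Real s>0.
\label{e:Lap}
\end{equation}
Because $R$ is integrable, the right-hand side is bounded and continuous
on $\Real s\ge0$. So the rational function $G$ has no pole on the
imaginary axis, and \eqref{e:Lap} holds there as well. Finally, $R$ is
real and even, which gives
\[
\Real G(j\omega)=2\int_0^\infty\!\cos(\omega t)R(t)\,dt=\PSD_Y(\omega).
\]
\done

\section{Conclusions}
\label{s:conc}

For finite, irreducible and reversible models, the identity of
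Bu\v{s}i\'c and Meyn follows from the exact relation \eqref{e:drift} in
the limit of small inputs. Detailed balance is used once, to evaluate
the nominal drift at $\nu_\zeta$. The factor $2$, which turns a
one-sided transform into a spectral density, arises because reversing a
drift changes it by twice its size.

The consequences for control can be read from \eqref{e:Lap}. By
\eqref{e:db}, $\D$ has an orthonormal eigenbasis in $L_2(\pi)$, with
eigenvalues $0$ and $-\lambda_2,\dots,-\lambda_d<0$. If $c_2,\dots,c_d$
are the corresponding coefficients of the mean-zero function $\tU$, then
$R(t)=\sum_k c_k^2e^{-\lambda_k|t|}$ and
\[
G(s)=\sum_{k=2}^d\frac{2c_k^2}{s+\lambda_k}.
\]
When $\U$ is not constant, this has strictly positive real part on
$\Real s\ge0$. The linearization is then both positive real and minimum
phase.

Although \eqref{e:drift} holds for inputs of any size, it describes the
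drift at only one distribution for each $\zeta$. It does not decide
whether the nonlinear model \eqref{e:mf} is passive, a separate question
raised in \cite{BM14}.

\begin{thebibliography}{99}

\bibitem{BG}
E.~Baake and H.-O.~Georgii.
Mutation, selection, and ancestry in branching models: a variational
approach.
\emph{J. Math. Biol.}, 54, 2007. arXiv:q-bio/0611018.

\bibitem{BM14}
A.~Bu\v{s}i\'c and S.~Meyn.
Passive dynamics in mean field control.
In \emph{IEEE Conf. on Decision and Control}, 2014. arXiv:1402.4618.

\bibitem{BM16}
A.~Bu\v{s}i\'c and S.~Meyn.
Distributed randomized control for demand dispatch.
In \emph{IEEE Conf. on Decision and Control}, 2016. arXiv:1603.05966.

\bibitem{CT}
R.~Chetrite and H.~Touchette.
Nonequilibrium Markov processes conditioned on large deviations.
\emph{Ann. Henri Poincar\'e}, 16, 2015. arXiv:1405.5157.

\bibitem{DD}
A.~Dembo and J.-D.~Deuschel.
Markovian perturbation, response and fluctuation dissipation theorem.
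\emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 46, 2010.
arXiv:0710.4394.

\bibitem{HRWB}
J.~Hermisson, O.~Redner, H.~Wagner, and E.~Baake.
Mutation--selection balance: ancestry, load, and maximum principle.
\emph{Theor. Popul. Biol.}, 62, 2002. arXiv:cond-mat/0202432.

\bibitem{HJ}
R.~A. Horn and C.~R. Johnson.
\emph{Matrix Analysis}.
Cambridge University Press, second edition, 2013.

\bibitem{JS}
R.~L. Jack and P.~Sollich.
Large deviations and ensembles of trajectories in stochastic models.
\emph{Prog. Theor. Phys. Suppl.}, 184, 2010. arXiv:0911.0211.

\bibitem{Lax}
P.~D. Lax.
\emph{Linear Algebra and Its Applications}.
Wiley, second edition, 2007.

\bibitem{LPW}
D.~A. Levin, Y.~Peres, and E.~L. Wilmer.
\emph{Markov Chains and Mixing Times}.
American Mathematical Society, 2009.

\bibitem{MBBCE}
S.~Meyn, P.~Barooah, A.~Bu\v{s}i\'c, Y.~Chen, and J.~Ehren.
Ancillary service to the grid using intelligent deferrable loads.
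\emph{IEEE Trans. Automat. Control}, 60, 2015. arXiv:1402.4600.

\bibitem{Tod}
E.~Todorov.
Linearly-solvable Markov decision problems.
In \emph{Advances in Neural Information Processing Systems 19}, 2007.

\end{thebibliography}

\end{document}
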